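\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\1}{\mathbf{1}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\DiD}{\mathrm{DiD}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Dip}{\mathrm{Dip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\sloppy

\title{Non-Parallel Trends and Optimal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel trends fails when units learn from their untreated outcomes and choose when to adopt a treatment. This paper determines what holds in its place. Under Gaussian learning with unrestricted heterogeneity, the violations that optimal stopping can generate form, up to closure, an explicit polyhedral cone. If adoption does not become less attractive over time, this yields finite sharp bounds on treatment effects with no sensitivity parameter: the bias of difference-in-differences is between one and roughly two times the hazard-weighted dip of the \emph{next} cohort. With constant net costs, the violation among late adopters has a limit that depends on neither the prior nor the discount factor. For normal shocks with variance $\sigma^2$ and no other signals, Ashenfelter's dip converges to $\sqrt2\,\sigma\,(1,\frac12,\frac38,\frac5{16},\dots)$, so the bias converges to $\sqrt2\,\sigma$. The inverse-square-root tail of this sequence is common to all regular continuous exponential families.
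\end{abstract}

\newpage
\section{Introduction}

Difference-in-differences (DiD) is routinely applied to treatments that the units choose for themselves. Workers leave a job for a training program, firms replace a technology, and governments abandon a policy. Often they do so because experience has taught them that the status quo is poor. \citet{MTT24} show that this behavior is at odds with the parallel trends assumption: learning about untreated outcomes violates it, and in an optimal stopping problem it fails generically.

That finding leaves an applied researcher with three questions. Which departures from parallel trends can optimal behavior produce? How large are they? And what can still be learned about treatment effects? One might expect the answers to depend on priors, private signals, costs and discount factors, none of which the researcher sees. This paper shows that, in standard learning models, they depend on these objects very little.

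The first contribution is a characterization. With Gaussian learning, any number of periods and any distribution of types, the tables of mean untreated outcomes generated by optimal stopping are described, up to their boundary, by a short list of linear restrictions (Theorem~\ref{thm:char}). The main restriction comes from the martingale property of beliefs. A decision-maker who is exactly indifferent today is as likely to hear bad news as good news, and so continues tomorrow with probability at most one half, provided adoption has not become less attractive.

The second contribution is a limit law for the dip of \citet{Ash78} (Theorem~\ref{thm:dip}). Suppose that net costs are constant and that decision-makers learn from outcomes with normal shocks $\varepsilon_t$ of variance $\sigma^2$. For every smooth prior and every discount factor, the adoption date $G$ satisfies
\begin{equation}\label{eq:headline}
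\lim_{g\to\infty}E[\varepsilon_{g-1-j}\mid G=g]=-\sqrt2\,\sigma\binom{2j}{j}4^{-j},\qquad j=0,1,2,\dots
\end{equation}
The bias of the usual DiD estimand therefore converges to one standard deviation of the first-differenced outcome. It does not fade, even though late adopters have almost nothing left to learn. With non-normal shocks the limit is still free of the prior and the discount factor, and it has the same tail.

The third contribution is identification (Theorem~\ref{thm:bounds}). The characterization gives closed-form bounds on all cohort-by-period effects, sharp given cohort shares and means. Three periods suffice for two-sided bounds. With constant net costs, one endpoint equals the true effect if decision-makers are myopic. If they are forward-looking and information arrives at a constant rate, it removes all but a fraction $O(1/g)$ of the DiD bias for cohort $g$.

The closest work is \citet{MTT24}, whose optimal stopping model I extend to many periods. Their bounds assume the direction of selection on levels and trends, and one endpoint is the DiD estimand itself. They leave aside a choice-theoretic characterization in the manner of \citet{Vyt02}; Theorem~\ref{thm:char} provides one for the Gaussian learning model. \citet{GSWa} find necessary and sufficient conditions for parallel trends over classes of selection rules, and benchmark the components of the bias. \citet{GSWb} and \citet{MTT26} show that a group's own pre-trends can be uninformative under selection. The results below agree, and locate the missing information in later cohorts. Earlier analyses of DiD under explicit selection rules include \citet{AC85}, \citet{HR85} and \citet{CF15}.

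A second literature bounds violations of parallel trends using constants chosen by the researcher \citep{MP18,RR23}. Here the sign, the constant and the relevant pre-trend all follow from behavior. A third literature studies feedback from outcomes to treatment, under which average effects are generally not point identified in short panels \citep{Cha22,Bon26}. Existing solutions use long pre-treatment histories \citep{AH23,Zha26}, restrict the heterogeneity of effects \citep{MTT26}, or give the outcomes of all options a common factor structure \citep{BDM24}. \citet{Tan26} allows heterogeneous dynamics but rules out responses to transitory shocks. I leave treated outcomes unrestricted and use the stopping problem instead. The price is a simpler model for untreated outcomes than most of these papers allow.

Finally, the proofs draw on classical probability. Lemma~\ref{lem:marginal} applies the formula of \citet{Tal61} for truncated normal means. The comparisons of cutoffs are close to known properties of the Gittins index \citep{GW92,Yao06}. Theorem~\ref{thm:dip} uses limit theorems for conditioned random walks \citep{Koz76,ABKV12}; see \citet{DSW18} for related results on moving boundaries. That averaging paths aligned at a threshold crossing produces a power law is known in neuroscience \citep{BGR06,Pan06}, and \citet{BGR95} study related survival effects in finance. The new steps are to show that Bayesian optimal stopping reduces to such a crossing problem, and to derive the exact sequence and its consequences for DiD.

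Section~\ref{sec:model} presents the model and Section~\ref{sec:example} the key identity. Section~\ref{sec:trends} contains the characterization and the limit law. Section~\ref{sec:id} turns to identification, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{apx:proofs}.

\section{Model}\label{sec:model}

Time is indexed by $t=0,1,2,\dots$. Nobody is treated in period 0, and each unit adopts an irreversible treatment at a date $G\in\{1,2,\dots,\infty\}$. Units are randomly sampled, and I suppress their index. Write $\Delta Y_t=Y_t-Y_{t-1}$.

A unit's initial information, or type, is $U_0$, which the researcher does not observe. Its information $\mathcal I_t$ at the start of period $t$, absent adoption, consists of $U_0$ and the untreated outcomes and private signals of all earlier periods.

\setcounter{assumption}{-1}
\begin{assumption}[Untreated Outcomes]\label{as:0}
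The observed outcome $Y_t$ is integrable and equals $Y_t(0)$ for $t<G$, where
\[
Y_t(0)=\alpha+\delta_t+\varepsilon_t,\qquad E[\varepsilon_t\mid\alpha,\mathcal I_t]=0 .
\]
The variables $\alpha$ and $\varepsilon_t$ have finite variance. The constants $\delta_t$ are known to decision-makers but not to the researcher.
\end{assumption}

Parallel trends would hold if $G$ depended on $(\alpha,U_0)$ alone, so every violation below is due to learning. Outcomes after adoption may depend on anything, including $G$. The targets are
\[
\ATT(g,t)=E[Y_t-Y_t(0)\mid G=g],\qquad t\ge g .
\]
For $1\le L\le g$, let $\bar Y_{g,L}$ be the average of $Y_{g-L},\dots,Y_{g-1}$, and define
\[
\DiD_L(g,t)=E[Y_t-\bar Y_{g,L}\mid G=g]-E[Y_t-\bar Y_{g,L}\mid G>t].
\]
The case $L=1$ is the basic comparison in \citet{CD20} and \citet{CS21}.

As in \citet{MTT24}, the payoff after adoption is normalized to zero, and a period without treatment pays $Y_t(0)-K_t$. Thus $K_t$ includes the expected benefit forgone by not being treated. Call $k_t=K_t-\delta_t$ the \emph{net cost} of continuing. Time effects that move both options equally do not affect it.

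\bigskip
\noindent\textbf{Dynamic Utility Maximization (DUM).} \textit{The discount factor $\beta\in[0,1)$ and the bounded sequence $(k_t)$ are functions of $U_0$. The adoption date $G$ is the first $t\ge1$ at which}
\begin{equation}\label{eq:dum}
\sup_{\nu\ge1}E\Big[\sum_{i<\nu}\beta^i\big(Y_{t+i}(0)-K_{t+i}\big)\,\Big|\,\mathcal I_t\Big]\le0,
\end{equation}
\textit{where the supremum is over rules with $\{\nu>i\}\in\mathcal I_{t+i}$.}
\bigskip

Assumption~\ref{as:0} and (DUM) are maintained unless stated otherwise.

\section{Setup and a Simple Example}\label{sec:example}

I begin with the normal learning model familiar from \citet{Jov79}.

\begin{assumption}[Gaussian Learning]\label{as:gauss}
Given $U_0$, we have $\alpha\sim N(m_0,v_0)$ with $v_0\ge0$, and $\varepsilon_t\sim N(0,\sigma_t^2)$ with $\sigma_t>0$. In period $t$ the unit also sees $\alpha$ plus a mean-zero normal error of precision $\lambda_t\in[0,\infty)$. Given $U_0$, the effect $\alpha$, the shocks and the errors are independent.
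\end{assumption}

The parameters $(m_0,v_0,\beta,(\sigma_t,\lambda_t,k_t)_t)$ may have any joint distribution across units. In particular, neither $\alpha$ nor $\varepsilon_t$ need be normal in the population.

Let $m_t$ and $v_t$ be the posterior mean and variance of $\alpha$ given $\mathcal I_t$. Given $U_0$, the process $m_t$ has independent normal increments with mean zero and variances $s_t^2=v_t-v_{t+1}$. Let $\iota_t=\sigma_t^{-2}+\lambda_t$ be the precision gained in period $t$.

\begin{observation}\label{obs:cutoff}
Under Assumption~\ref{as:gauss}, $G=\min\{t\ge1:m_t\le b_t\}$ for cutoffs $b_t$ that are functions of $U_0$. The cutoffs are nondecreasing in $t$ if $k_t$ is nondecreasing and either $\beta=0$ or $\iota_t$ is nonincreasing.
\end{observation}

Suppose the researcher observes periods $0,\dots,T$. I state the last property as a separate assumption.

\begin{assumption}[Monotone Cutoffs]\label{as:mono}
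$b_1\le b_2\le\dots\le b_T$ almost surely.
\end{assumption}

In words, a unit that would adopt at some posterior mean today would also adopt at that posterior mean tomorrow. This holds for every discount factor when net costs and precisions are constant.

Call a unit \emph{marginal} at date $r$ if $G\ge r$ and $m_r=b_r$. For a type with $v_0>0$, let $\phi_r$ be the density of $m_r$, and define
\begin{align*}
a_r&=v_r\,\phi_r(b_r)\,P(m_t>b_t\text{ for }1\le t<r\mid m_r=b_r,U_0),\\
\rho_{r,s}&=P(m_t>b_t\text{ for }r<t\le s\mid m_r=b_r,U_0),\qquad s\ge r .
\end{align*}
Set $a_r=0$ if $v_0=0$. Thus $a_r$ is the posterior variance times the density of marginal units. The number $\rho_{r,s}$ is the chance that a marginal unit which continues at $r$ is still untreated at $s$, with $\rho_{r,r}=1$.

\begin{lemma}[Marginal Learners]\label{lem:marginal}
Under Assumption~\ref{as:gauss}, for $r\ge1$ and $s\ge0$,
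\[
E[\Delta\varepsilon_r\1\{G>s\}\mid U_0]=
\begin{cases}0&\text{if }s<r,\\-a_r\rho_{r,s}&\text{if }s\ge r.\end{cases}
\]
Moreover $\rho_{r,r+1}=\Phi\big((b_r-b_{r+1})/s_r\big)$, where $\Phi$ is the standard normal distribution function.
\end{lemma}

To see why, move a little good luck from period $r-1$ to period $r$. Beliefs before date $r$ reflect neither shock. Beliefs after date $r$ reflect both, and do not depend on their order. Only the decision at date $r$ can change, and only for a marginal unit. The selection bias in $\Delta Y_r$ is therefore carried by the marginal units, and it turns up in later cohorts in the proportions in which those units later adopt.

\begin{example}[Three Periods]\label{ex:three}
Let $\alpha,\varepsilon_0,\varepsilon_1,\varepsilon_2$ be independent standard normal, with $\beta=k_t=\lambda_t=0$. The events $G=1$, $G=2$ and $G>2$ have probabilities $\frac12$, $\frac1{12}$ and $\frac5{12}$. With $a=1/(2\sqrt\pi)$, the corresponding means of $\Delta\varepsilon_1$ are $2a$, $-6a$ and $-\frac65a$. Hence $\DiD_1(1,1)$ has bias $4a\approx1.13$, and no convex combination of the two control groups recovers the time effect. A signed combination does:
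\[
\delta_1-\delta_0=\tfrac54E[\Delta Y_1\mid G>2]-\tfrac14E[\Delta Y_1\mid G=2].
\]
\end{example}

These weights count each unit with $G>2$ as $+1$ and each unit with $G=2$ as $-1$. Half of the marginal units go to each group, so their contributions cancel. By Lemma~\ref{lem:marginal}, the same cancellation occurs for every type with $b_2=b_1$, and hence in every mixture of such types.

\section{Trends under Dynamic Treatment Choices}\label{sec:trends}

\subsection{A Characterization}\label{sec:char}

In this subsection and in Section~\ref{sec:id}, $G=T+1$ stands for $G>T$. A \emph{table} consists of shares $p_g=P(G=g)>0$ and means $y_{g,t}=E[Y_t(0)\mid G=g]$, for $1\le g\le T+1$ and $0\le t\le T$. It includes the counterfactual cells. For $1\le r\le T$, define the population trend and the share-weighted excess trends by
\[
\tau_r=\sum_gp_g(y_{g,r}-y_{g,r-1}),\qquad e_{g,r}=p_g(y_{g,r}-y_{g,r-1}-\tau_r).
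\]
By construction $\sum_ge_{g,r}=0$. Parallel trends is the statement $e=0$.

\begin{theorem}\label{thm:char}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:gauss}, for every $r$,
\begin{equation}\label{eq:signs}
e_{g,r}=0\quad\text{for }g<r,\qquad e_{g,r}\le0\quad\text{for }g>r .
\end{equation}
If Assumption~\ref{as:mono} also holds, then
\begin{equation}\label{eq:two}
e_{r,r}\le-2\,e_{r+1,r}.
\end{equation}
\item[(b)] Conversely, every table that satisfies \eqref{eq:signs} with strict inequalities is generated by a population with finitely many types satisfying Assumption~\ref{as:gauss}. If the table also satisfies \eqref{eq:two} strictly, the population can be chosen to satisfy Assumption~\ref{as:mono}.
\end{enumerate}
\end{theorem}

Relative to the common trend, each cohort's untreated outcome falls until the period before adoption, rebounds once, and is parallel afterwards. The rebound $e_{r,r}$ is never observed, and it is the source of the DiD bias. Together, \eqref{eq:signs} and \eqref{eq:two} place it between one and two times the simultaneous fall $-e_{r+1,r}$ of the next cohort.

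Part (b) says that the model implies nothing more about these means. In particular, no restriction links different dates $r$. Without further stationarity, a cohort's own pre-trends do not bound its rebound.

\subsection{The Limit Law of Ashenfelter's Dip}\label{sec:dip}

I now impose stationarity and drop normality of both the prior and the shocks. Write $X_t=Y_t(0)-\delta_t$.

\begin{assumption}[Stationary Learning]\label{as:exp}
The following hold given $U_0$.
\begin{enumerate}
\item[(i)] The net cost is a constant $k$, and $P(G=\infty)>0$.
\item[(ii)] In period $t$ the unit sees $(X_t,Z_t)$. Given an unknown scalar $\theta$, these pairs are i.i.d.\ with law $P_\theta(dx,dz)=e^{\theta z-\Lambda(\theta)}P_0(dx,dz)$, and $\alpha=E_\theta X$.
\item[(iii)] Under $P_0$, $X$ has mean $k$, and $Z$ has a density with mean $0$ and variance $1$. Also $E_0e^{c(|X|+|Z|)}<\infty$ for some $c>0$, and $E_0[X\mid Z]$ is nondecreasing in $Z$ and not almost surely constant.
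\item[(iv)] Near $0$, the prior $F$ of $\theta$ has a density $f$ that is positive and differentiable at $0$.
\end{enumerate}
\end{assumption}

The variable $Z_t$ summarizes the news of period $t$, and $\theta=0$ labels the state in which a fully informed unit would be indifferent. Define
\[
\omega=\Cov_0(X,Z)>0,
\]
so that $\omega^{-2}$ is one period's Fisher information about $\alpha$ in that state. If outcomes are the only news, then $Z=(X-k)/\sigma$ and $\omega=\sigma$, the standard deviation of the shock. The shock can then have any density with an exponential moment. With normal shocks and private signals of precision $\lambda$, we have $\omega=(\sigma^{-2}+\lambda)^{-1/2}$.

\begin{theorem}\label{thm:dip}
Let Assumption~\ref{as:exp} hold, and condition on $U_0$. As $g\to\infty$, $g^2P(G=g)$ converges to a positive constant and $E[\,|\alpha-k|\mid G=g]\to0$. For each $j\ge1$ the limit
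\[
d_j=-\lim_{g\to\infty}E[\varepsilon_{g-j}\mid G=g]
\]
exists and has the following properties.
\begin{enumerate}
\item[(a)] It depends only on the law of $(X-k,Z)$ under $P_0$, and not on $F$ or $\beta$.
\item[(b)] $d_1\ge d_2\ge\dots>0$, and $d_j\sim\omega\sqrt{2/(\pi j)}$ as $j\to\infty$.
\item[(c)] If $(X,Z)$ is normal under $P_0$, possibly degenerate, then $d_j=\sqrt2\,\omega\,u_{j-1}$, where $u_j=\binom{2j}{j}4^{-j}$.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:dj} in the appendix gives $d_j$ for a general $P_0$.\footnote{With finitely many types, the unconditional limits are averages of the conditional ones with weights that do not depend on $j$. Parts (b) and (c) then hold with $\omega$ replaced by its weighted average.} The numbers $u_j$ are those of the discrete arcsine law.

The intuition is as follows. A unit that adopts late has been close to indifference for a long time, so its accumulated news resembles a random walk without drift. The prior and the option value of waiting determine where the stopping boundary for that walk settles. They have no effect on how the walk approaches the boundary, and the approach is what an event study records.

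\begin{corollary}\label{cor:bias}
Under the conditions of Theorem~\ref{thm:dip}, for fixed $L$ and uniformly in $t\ge g$,
\[
\lim_{g\to\infty}\big[\DiD_L(g,t)-\ATT(g,t)\big]=\frac{d_1+\dots+d_L}{L}>0 .
\]
This limit is asymptotic to $\omega\sqrt{8/(\pi L)}$ as $L\to\infty$. For $L=1$ and normal $(X,Z)$ it equals $\sqrt2\,\omega$. If instead $L=g$, the bias tends to zero.
\end{corollary}

Three implications follow. First, little learning does not mean little bias. \citet{MTT24} show, for binary outcomes, that parallel trends holds when learning has no value. Here the stake $|\alpha-k|$ vanishes among late adopters, yet the bias does not.

Second, a longer baseline helps slowly. The shocks are serially independent, but with normal outcomes as the only news, a ten-period baseline still leaves a limiting bias of about $\sigma/2$. Using the whole history, as imputation estimators do \citep{BJS24}, removes it in the limit.

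Third, in the normal case $d_1=2(d_1-d_2)$. The rebound is twice the last pre-adoption fall, which is the largest fall in any fixed window. On such a window, the relative-magnitudes restriction of \citet{RR23} holds in the limit if and only if its constant is at least two. Extrapolating the pre-trend adjusts in the wrong direction.

\subsection{Discussion: Permanent Shocks, Cost Shocks, and Discrete Outcomes}\label{sec:discussion}

The factor of two does not require the object of learning to be fixed.

\begin{proposition}\label{prop:perm}
In Assumptions~\ref{as:0} and~\ref{as:gauss}, let $v_0>0$ and replace $\alpha$ in period $t$ by $\alpha_t=\alpha+\xi_1+\dots+\xi_t$. Given $U_0$, let the $\xi_t$ be mean-zero normal, independent of each other and of all other variables, and assume that they have finite unconditional variance. Then adoption again follows cutoffs for $m_t=E[\alpha_t\mid\mathcal I_t]$. Under Assumption~\ref{as:mono}, $e_{g,r}=0$ for $g<r$ and $0\le e_{r,r}\le-2e_{r+1,r}$.
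\end{proposition}

Two other restrictions are essential. If net costs fluctuate, Assumption~\ref{as:mono} can fail, and Theorem~\ref{thm:char}(b) shows that only the signs in \eqref{eq:signs} survive. The factor of two also relies on normality within types. Let $\alpha$ be uniform on $[0,1]$, let outcomes be Bernoulli$(\alpha)$, and take $\beta=0$ and $k_t=2/5$. Then $G=1$ exactly when $Y_0=0$, and nobody adopts at date 2. Thus $E[\Delta\varepsilon_1\1\{G=1\}]=1/6$ while $E[\Delta\varepsilon_1\1\{G=2\}]=0$.

\section{Identification without Parallel Trends}\label{sec:id}

\subsection{Sharp Bounds}

The data in an event study are the shares $p_g$ and the means $E[Y_t\mid G=g]$. Sharpness below refers to these data; I make no claim about what higher moments might add. Let $h_g=P(G=g\mid G\ge g)$ be the adoption hazard, and suppose throughout this section that $h_g<1/2$ for $2\le g\le T$. With the signed weights $w_r=\1\{G>r+1\}-\1\{G=r+1\}$ of Example~\ref{ex:three}, define
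\[
\underline\tau_r=\max_{g>r}E[\Delta Y_r\mid G=g],\qquad
\overline\tau_r=\frac{E[w_r\Delta Y_r]}{E[w_r]}\ \text{ for }r<T,\qquad \overline\tau_T=\infty .
\]

\begin{theorem}\label{thm:bounds}
Under Assumptions~\ref{as:gauss} and~\ref{as:mono}, $\underline\tau_r\le\tau_r\le\overline\tau_r$ for all $r$, and for $1\le g\le t\le T$,
\begin{equation}\label{eq:att}
\ATT(g,t)=E[Y_t-Y_{g-1}\mid G=g]-\sum_{r=g}^t\tau_r-\frac{1-h_g}{h_g}\big(\tau_g-E[\Delta Y_g\mid G>g]\big).
\end{equation}
If $\underline\tau_r<\overline\tau_r$ for all $r$, the bounds are jointly sharp: every $\tau\in\prod_r(\underline\tau_r,\overline\tau_r)$ arises in a population that satisfies the assumptions and reproduces the data.
\end{theorem}

The right side of \eqref{eq:att} is nonincreasing in each $\tau_r$. Substituting $\overline\tau$ and $\underline\tau$ therefore gives sharp bounds on each effect, and on any average of effects with nonnegative weights. The bounds are finite for $t<T$. They do not use the support of the outcome, and they are explicit functions of cohort shares and means. The model is rejected if $\underline\tau_r>\overline\tau_r$ for some $r$.

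With the permanent shocks of Proposition~\ref{prop:perm}, equation \eqref{eq:att} and the bound $\overline\tau_r$ remain valid, and $E[\Delta Y_r\mid G>r]$ replaces $\underline\tau_r$.

\subsection{Correcting Difference-in-Differences}

For $g<T$, define
\begin{align*}
\Bias_g&=\DiD_1(g,g)-\ATT(g,g),\\
\Dip_g&=\frac{h_{g+1}}{h_g}\big(E[\Delta Y_g\mid G>g+1]-E[\Delta Y_g\mid G=g+1]\big),\\
\overline{\Bias}_g&=\frac{2(1-h_{g+1})}{1-2h_{g+1}}\,\Dip_g .
\end{align*}
Up to its sign and the ratio of hazards, $\Dip_g$ is the usual placebo estimand for cohort $g+1$.

\begin{proposition}\label{prop:correct}
Let Assumptions~\ref{as:gauss} and~\ref{as:mono} hold.
\begin{enumerate}
\item[(a)] $0\le\Dip_g\le\Bias_g\le\overline{\Bias}_g$.
\item[(b)] If each unit's cutoff is constant over time, then $\tau_r=\overline\tau_r$ for $r<T$. Hence $\Bias_g=\overline{\Bias}_g$, and every $\ATT(g,t)$ with $t<T$ is point identified.
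\item[(c)] If each unit's $k_t$ and $\iota_t$ are constant over time and $\beta\le\bar\beta$ for some $\bar\beta\in(0,1)$, then
\[
0\le\overline{\Bias}_g-\Bias_g\le\frac{\Bias_g}{(g+1)(1-2h_{g+1})\sqrt{\pi\log(1/\bar\beta)}} .
\]
\end{enumerate}
\end{proposition}

\citet{MTT24} assume $\Bias_g\ge0$ in their two-period setting. Part (a) derives this, replaces zero by a larger observable quantity, and supplies the other side. Part (b) covers myopic units with constant net costs. Part (c) shows that $\DiD_1(g,g)-\overline{\Bias}_g$ is close to the true effect for later cohorts of forward-looking units, uniformly over distributions of types. For $\bar\beta=0.9$ and small hazards, the remaining error is at most about $1.74/(g+1)$ times the original bias.

\section{Conclusion}\label{sec:conclusion}

Optimal learning breaks parallel trends, but it imposes restrictions of its own, and they are strong enough to use. In the Gaussian model with monotone cutoffs, the unobserved rebound of one cohort is bounded on both sides by the observed dip of the next. In stationary problems, the dip of late adopters converges to a shape that does not involve priors or patience.

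The results do not cover persistent but mean-reverting shocks, and with fluctuating costs they give only one-sided bounds. For the latter case, Lemma~\ref{lem:marginal} shows what is missing: the rate at which marginal units go on to adopt. Measuring that rate from choice data is a natural next step.

\newpage
\appendix
\section{Proofs}\label{apx:proofs}

I write $E[\,\cdot\,;A]$ for $E[\,\cdot\,\1_A]$. The constants $c,C>0$ may change from line to line.

\subsection{Gaussian Learning}

\begin{proof}[Proof of Observation~\ref{obs:cutoff}]
Condition on $U_0$. The left side of \eqref{eq:dum} is $Q_t(m_t)$, where $Q_t$ is the limit of the finite-horizon iterates of
\[
Q_t(m)=m-k_t+\beta E\big[Q_{t+1}(m+s_tN)^+\big],\qquad N\sim N(0,1).
\]
By induction, $Q_t$ is convex and $Q_t(m)-m$ is nondecreasing. So $Q_t$ has a unique zero $b_t$. The same induction and Jensen's inequality give a \emph{comparison property}: $b_t$ is nondecreasing in each of $k_t,k_{t+1},\dots$ and nonincreasing in each of $s_t,s_{t+1},\dots$.

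If $\beta=0$, then $b_t=k_t$. If $\iota_t$ is nonincreasing, so is $s_t^2=v_t^2\iota_t/(1+v_t\iota_t)$. Comparing the problems that start at $t$ and $t+1$ then gives $b_t\le b_{t+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
Condition on $U_0$. If $v_0=0$, then $G$ is deterministic and the expectation is zero. Otherwise $m=(m_1,\dots,m_s)$ is a nondegenerate normal vector. Let $D$ have mean zero and be jointly normal with $m$, and put $\gamma=\Cov(D,m)$. Exponential tilting shifts the mean of $m$, so
\[
E\big[e^{xD-x^2\Var(D)/2};\,m>b\big]=P(m+x\gamma>b),
\]
with inequalities taken coordinatewise. Differentiating at $x=0$ gives
\begin{equation}\label{eq:tallis}
E[D;G>s]=\sum_{j=1}^s\Cov(D,m_j)\,\phi_j(b_j)\,P(m_t>b_t\text{ for }1\le t\le s,\ t\ne j\mid m_j=b_j).
\end{equation}
For $t<j$, the posterior mean $m_j$ puts weight $v_j/\sigma_t^2$ on $\alpha+\varepsilon_t$. Hence $\Cov(\varepsilon_t,m_j)=v_j\1\{t<j\}$, and so $\Cov(\Delta\varepsilon_r,m_j)=-v_r\1\{j=r\}$. With $D=\Delta\varepsilon_r$, only the term $j=r$ can appear in \eqref{eq:tallis}. By the Markov property it equals $-a_r\rho_{r,s}$. The last claim holds because $m_{r+1}-m_r\sim N(0,s_r^2)$ is independent of $m_r$.
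\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex:three}]
Here $b_t=0$, $m_1=X_0/2$ and $m_2=(X_0+X_1)/3$. The correlation of $m_1$ and $m_2$ is $\sqrt3/2$, so $P(G>2)=\frac14+\frac1{2\pi}\arcsin\frac{\sqrt3}2=\frac5{12}$. Since $v_1=\Var(m_1)=\frac12$, we have $a_1=a$, and $\rho_{1,2}=\frac12$. By Lemma~\ref{lem:marginal}, the expectations of $\Delta\varepsilon_1$ over the three events are $a$, $-a/2$ and $-a/2$. The claims follow on dividing by the probabilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a) We have $\tau_r=\delta_r-\delta_{r-1}$ and $e_{g,r}=E[\Delta\varepsilon_r;G=g]$. Adopt the convention $\rho_{r,T+1}=0$. Lemma~\ref{lem:marginal} gives $e_{g,r}=0$ for $g<r$, and
\begin{equation}\label{eq:cols}
e_{r,r}=E[a_r],\qquad e_{g,r}=-E\big[a_r(\rho_{r,g-1}-\rho_{r,g})\big]\le0\quad\text{for }g>r .
\end{equation}
Under Assumption~\ref{as:mono}, $\rho_{r,r+1}\le1/2$, which gives \eqref{eq:two}.

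(b) Consider first a table that satisfies both sets of inequalities strictly. Let $\mathcal E$ be the linear space of arrays with $e_{g,r}=0$ for $g<r$ and with zero column sums. Let $\mathcal C\subset\mathcal E$ be the cone defined by \eqref{eq:signs} and \eqref{eq:two}. In the coordinates $n_g=-e_{g,r}$, $g>r$, column $r$ is restricted only by $n_g\ge0$ and $n_{r+1}\ge\sum_{g>r+1}n_g$. So $\mathcal C$ is generated by the arrays with a single nonzero column $r$, equal to
\begin{equation}\label{eq:gen}
\1_r-\tfrac12\1_{r+1}-\tfrac12\1_l,\qquad r<l\le T+1,
\end{equation}
where $\1_g$ is the $g$th unit vector.

\emph{Step 1: approximating the generators.} Fix $r<l$ and a large $M$. Take a type with $\beta=0$, $m_0=0$, $v_0=\sigma_t=1$, $\lambda_r=M$, and $\lambda_t=0$ for $t\neq r$. Give it the nondecreasing net costs, and hence cutoffs,
\[
b_t=-M\ \text{ for }t<r,\qquad b_t=0\ \text{ for }r\le t<l,\qquad b_t=M\ \text{ for }t\ge l .
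\]
Let $M\to\infty$. For $t<r$, $a_t\le\phi_t(-M)\to0$. For $t>r$, $a_t\to0$ because $v_t\le1/M$ and $\Var(m_t)\ge1/2$. Also $a_r\to v_r\phi_r(0)>0$. The increment $m_{r+1}-m_r$ converges in law to $N(0,v_r)$, and later increments vanish. Hence $\rho_{r,s}\to1/2$ for $r<s<l$, and $\rho_{r,s}\to0$ for $s\ge l$. By \eqref{eq:cols}, the array of this type converges to a positive multiple of \eqref{eq:gen}.

Let $\mathcal C_0\subset\mathcal E$ be the convex cone generated by the arrays of all these types. Its closure contains $\mathcal C$. A convex set in a finite-dimensional space has the same interior as its closure. Since the target array $e$ is interior to $\mathcal C$, it follows that $e=\sum_{i=1}^nc_ie^i$, where $c_i>0$ and each $e^i$ is the array of one such type.

\emph{Step 2: matching shares and levels.} Multiplying a type's $\alpha$, shocks, signals and net costs by $x>0$ leaves $G$ unchanged and multiplies its array by $x$. Choose $0<\eta<\min_gp_g$. Give type $i$ mass $\eta/n$ and scale $c_in/\eta$. These types together contribute exactly $e$.

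For each $g$, add a type with $v_0=0$ and $\beta=0$, whose net cost is $m_0-1$ before date $g$ and $m_0+1$ from then on. It adopts at $g$ and contributes nothing to $e$. Choose its mass, which is positive, to match $p_g$. Set $\delta_t=\tau_1+\dots+\tau_t$, and choose its $m_0$ to match $y_{g,0}$. The table is determined by $(p,y_{\cdot,0},\tau,e)$, so it is reproduced.

If only \eqref{eq:signs} is imposed, the generators are $\1_r-\1_l$. The same proof applies with $b_t=-M$ in place of $b_t=0$ for $r<t<l$.
\end{proof}

\subsection{The Limit Law}

Condition on $U_0$ throughout. Let $S_t=Z_0+\dots+Z_{t-1}$. Let $W_n$ be a random walk started at zero whose steps have the law of $Z$ under $P_0$. Let $(x_i,z_i)_{i\ge1}$ be i.i.d.\ with the law of $(k-X,-Z)$ under $P_0$, and for $y>0$ put
\[
R_n=z_1+\dots+z_n,\qquad \zeta_y=\min\{n\ge1:y+R_n\le0\},\qquad V(y)=-E R_{\zeta_y}.
\]
The steps have mean zero, variance one, a density and an exponential moment. I use four known facts about such walks.

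\begin{enumerate}
\item[(F1)] $\sup_yE[(y+R_{\zeta_y})^2]<\infty$, and hence $0\le V(y)-y\le C$. This is the overshoot bound of \citet{Lor70}, applied to the ladder heights.
\item[(F2)] $\sqrt n\,P(\zeta_y>n)\to\sqrt{2/\pi}\,V(y)$, and $\sqrt n\,P(\zeta_y>n)\le C(1+y)$ for all $n$ and $y$ \citep{Koz76}.
\item[(F3)] There is a positive, nondecreasing, subadditive function $\Psi$ on $[0,\infty)$ with the following property. For $x\ge0$, the measures
\[
n^{3/2}P\big(x+W_n\in dy,\ x+W_i>0\text{ for }1\le i\le n\big)
\]
converge vaguely to $\Psi(x)V(y)\1\{y>0\}\,dy$. They give $[y,y+1]$ mass at most $C(1+x)(1+y)$, for all $n$ and $x,y\ge0$. This follows from Propositions 2.1 and 2.3 of \citet{ABKV12} and the continuity theorem for Laplace transforms. In their notation $\Psi$ is a multiple of $u$, and by Wald's identity $V(y)$ is a multiple of $v(-y)$.
\item[(F4)] If the steps are symmetric, then $P(R_1>0,\dots,R_n>0)=u_n\sim(\pi n)^{-1/2}$. This is Sparre Andersen's theorem \citep[Chapter XII]{Fel71}.
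\end{enumerate}

\begin{lemma}\label{lem:boundary}
Almost surely $G=\min\{t\ge1:S_t\le B_t\}$, for constants $B_t\in[-\infty,\infty]$ that converge to a finite limit $B$.
\end{lemma}

\begin{proof}
Let $\mu(\theta)=E_\theta X-k$. By Assumption~\ref{as:exp}(iii), $\mu$ is strictly increasing and is analytic near $0$, with $\mu(0)=0$ and $\mu'(0)=\omega$. Define
\[
\ell_t(s)=\int e^{\theta s-t\Lambda(\theta)}F(d\theta),\qquad N_t(s)=\int\mu(\theta)e^{\theta s-t\Lambda(\theta)}F(d\theta).
\]
Both converge absolutely on an interval that contains $S_t$ almost surely. The left side of \eqref{eq:dum} is $Q_t(S_t)$, where
\[
Q_t(s)=N_t(s)/\ell_t(s)+\beta E\big[Q_{t+1}(S_{t+1})^+\mid S_t=s\big].
\]
The posterior of $\theta$ increases with $s$ in the likelihood ratio order, and so does the law of $Z$ with $\theta$. Hence the first term is strictly increasing in $s$, and $S_{t+1}$ is stochastically increasing in $s$. By value iteration, $Q_t$ is strictly increasing. This gives the cutoffs $B_t$.

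Fix $s$. The function $\Lambda$ is convex, and $\Lambda(\theta)\sim\theta^2/2$ at zero. So for each $\eta>0$ we have $\Lambda(\theta)\ge c|\theta|$ on $|\theta|>\eta$, and that region contributes $O(e^{-ct})$ to the integrals below. Near zero let $q=\mu f/\Lambda'$. This function is differentiable at $0$ with $q(0)=\omega f(0)$. Thus $q(\theta)=q(0)e^{\kappa\theta}+o(\theta)$, where $\kappa=q'(0)/q(0)$. For small $\eta$, integration by parts gives
\begin{align*}
tN_t(s)&=q(0)\int_{-\eta}^{\eta}t\Lambda'(\theta)e^{\theta(s+\kappa)-t\Lambda(\theta)}d\theta+o(t^{-1/2})\\
&=q(0)(s+\kappa)\int_{-\eta}^{\eta}e^{\theta(s+\kappa)-t\Lambda(\theta)}d\theta+o(t^{-1/2}).
\end{align*}
By Laplace's method, $t^{3/2}N_t(s)\to c_0\omega(s+\kappa)$, where $c_0=\sqrt{2\pi}f(0)$. Likewise, the positive measures
\[
M_t(d\theta)=t^{3/2}\theta\mu(\theta)e^{\theta s-t\Lambda(\theta)}F(d\theta)
\]
converge weakly to a mass $c_0\omega$ at zero.

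Let $\mathcal L_i^\theta=e^{\theta W_i-i\Lambda(\theta)}$. Then
\[
t^{3/2}\big[N_{t+i}(s+W_i)-N_t(s)\big]=\int\frac{\mathcal L_i^\theta-1}{\theta}\,M_t(d\theta).
\]
As $\theta\to0$, the integrand converges to $W_i$ in $L^1(P_0)$. By telescoping, $E_0|\mathcal L_i^\theta-1|\le i\,E_0|\mathcal L_1^\theta-1|\le Ci|\theta|$ for all $\theta$. Therefore
\begin{equation}\label{eq:L1}
t^{3/2}N_{t+i}(s+W_i)\to c_0\omega(s+\kappa+W_i)\quad\text{in }L^1(P_0),
\end{equation}
and for large $t$ the left side has norm at most $C(1+i)$ for all $i$.

Changing measure from the posterior predictive law to $P_0$,
\[
\ell_t(s)Q_t(s)=\sup_{\nu\ge1}E_0\Big[\sum_{i<\nu}\beta^iN_{t+i}(s+W_i)\Big].
\]
Since $\sum_i\beta^i(1+i)<\infty$, \eqref{eq:L1} gives convergence uniformly in $\nu$. So $t^{3/2}\ell_t(s)Q_t(s)\to c_0\omega Q(s)$, where
\[
Q(s)=\sup_{\nu\ge1}E_0\Big[\sum_{i<\nu}\beta^i(s+\kappa+W_i)\Big].
\]
The function $Q$ is finite and is a supremum of affine functions with slopes in $[1,1/(1-\beta)]$. It has a unique zero $B$. For any $\epsilon>0$ and all large $t$, $Q_t(B-\epsilon)<0<Q_t(B+\epsilon)$. Hence $B_t\to B$.
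\end{proof}

From now on, $G$ denotes this first passage time under $P_0$ as well.

\begin{lemma}\label{lem:local}
The measures $\Pi_n(dy)=n^{3/2}P_0(G>n,\ S_n-B\in dy)$ converge vaguely to $A\,V(y)\1\{y>0\}\,dy$ for some $A\in(0,\infty)$. For large $n$ they are supported on $[-1,\infty)$, and $\Pi_n([y,y+1])\le C(2+y)$ for $y\ge-1$.
\end{lemma}

\begin{proof}
Let $\eta_t=\sup_{i\ge t}|B_i-B|$, and fix $t$ with $\eta_t\le1$. For $n>t$,
\[
\{G>t,\ S_i>B+\eta_t\text{ for }t\le i\le n\}\subset\{G>n\}\subset\{G>t,\ S_i>B-\eta_t\text{ for }t\le i\le n\}.
\]
Condition at date $t$ and apply (F3). The second inclusion gives the stated bounds. Set $\Psi=0$ on $(-\infty,0)$, and let $A_t^\pm=E_0[\Psi(S_t-B\pm\eta_t);G>t]$. For continuous $\varphi\ge0$ with compact support, dominated convergence gives
\begin{align*}
A_t^-\int_0^\infty\varphi(y+\eta_t)V(y)\,dy&\le\liminf_n\int\varphi\,d\Pi_n\\
&\le\limsup_n\int\varphi\,d\Pi_n\le A_t^+\int_0^\infty\varphi(y-\eta_t)V(y)\,dy .
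\end{align*}
By monotonicity and subadditivity, $0\le A_t^+-A_t^-\le\Psi(2)P_0(G>t)$. This tends to zero, because $\liminf_tS_t=-\infty$ under $P_0$. Letting $t\to\infty$ in the display shows that $A_t^\pm$ have a common finite limit $A$, and proves the vague convergence.

For $A>0$, it is enough by the first inequality that $A_t^->0$ for one such $t$. Almost surely $\theta\ne0$, and $S_t$ drifts to $+\infty$ or $-\infty$ according to the sign of $\theta$. So $S_t\to+\infty$ on $\{G=\infty\}$, an event of positive probability. Hence $P(G>t,\ S_t>B+1)>0$ for large $t$. The same holds under $P_0$, by absolute continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dip}]
\emph{Step 1: late adopters are nearly indifferent.} Fix a small $\eta>0$. For large $g$, the event $G=g$ implies $S_g\le B+1$ and $S_{g-1}>B-1$. By stochastic monotonicity in $\theta$ and Chernoff's bound,
\begin{equation}\label{eq:chernoff}
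P(G=g,\ |\theta|>\eta)\le P_\eta(S_g\le B+1)+P_{-\eta}(S_{g-1}>B-1)\le Ce^{-cg}.
\end{equation}
By the Cauchy--Schwarz inequality, this event contributes $O(e^{-cg})$ to the expectation of any variable with bounded second moment.

\emph{Step 2: the last $n$ periods.} Fix $n\ge1$. Let $\psi$ be either $1$ or $k-X_{g-j}$ with $j\le n$. Let $\ell_g^\eta$ be the integral defining $\ell_g$, restricted to $|\theta|\le\eta$. Then
\[
E[\psi;G=g,\ |\theta|\le\eta]=E_0[\psi\,\ell_g^\eta(S_g);G=g].
\]
By Laplace's method, $\sqrt g\,\ell_g^\eta(s)\to c_0$ locally uniformly, and $\sqrt g\,\ell_g^\eta(s)\le Ce^{\eta|s|}$.

Condition at date $g-n$, and write $W_i=S_{g-n+i}-S_{g-n}$. Then $g^2$ times the last display equals $(1+o(1))\int H_g\,d\Pi_{g-n}$, where
\begin{multline*}
H_g(y)=E_0\big[\psi\sqrt g\,\ell_g^\eta(B+y+W_n);\\
y+W_i>B_{g-n+i}-B\text{ for }1\le i<n,\ \ y+W_n\le B_g-B\big].
\end{multline*}
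Each $W_i$ has a continuous distribution. So $H_g\to c_0H$ locally uniformly, where
\[
H(y)=E_0[\psi;\ y+W_i>0\text{ for }1\le i<n,\ y+W_n\le0]
\]
is continuous. For $y\ge-1$ and large $g$, the event in $H_g$ implies $W_n\le1-y$ and $|y+W_n|\le1+|W_n|$. The Cauchy--Schwarz inequality and the exponential moment then give $|H_g(y)|\le Ce^{-cy}$. By Lemma~\ref{lem:local} and Step 1,
\begin{equation}\label{eq:limit}
g^2E[\psi;G=g]\to c_0A\int_0^\infty H(y)V(y)\,dy .
\end{equation}

Now reverse time, by setting $(x_i,z_i)=(k-X_{g-i},-Z_{g-i})$. Substitute $o=-(y+W_n)=R_n-y$, so that $y+W_{n-i}=R_i-o$. The event in $H$, together with $y>0$, becomes $0\le o<\underline R_n$, where $\underline R_n=\min_{1\le i\le n}R_i$. So the integral in \eqref{eq:limit} equals $E[\psi\Gamma_n]$, where
\[
\Gamma_n=\int_0^{\underline R_n^+}V(R_n-o)\,do .
\]
Taking $\psi=1$ shows that $g^2P(G=g)\to c_0AE\Gamma_n$. Hence $E\Gamma_n=E\Gamma_1>0$ for all $n$. Since $\eta$ can be arbitrarily small, Step 1 now gives $E[\,|\mu(\theta)|\mid G=g]\to0$. Finally $-\varepsilon_{g-j}=k-X_{g-j}+\mu(\theta)$, so $d_j$ exists and
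\begin{equation}\label{eq:dj}
d_j=\frac{E[x_j\Gamma_n]}{E\Gamma_1}\qquad\text{for every }n\ge j .
\end{equation}
This proves the opening claims and part (a).

\emph{Step 3: monotonicity.} In \eqref{eq:dj}, $x_j$ can be replaced by $\chi(z_j)=E[x_j\mid z_j]$, and $\chi$ is nondecreasing. Let $\Gamma'$ be $\Gamma_{j+1}$ with $z_j$ and $z_{j+1}$ exchanged. The exchange alters $R_j$ and no other partial sum, and $\Gamma_{j+1}$ is nondecreasing in $R_j$. Therefore
\[
(d_j-d_{j+1})E\Gamma_1=\tfrac12E\big[(\chi(z_j)-\chi(z_{j+1}))(\Gamma_{j+1}-\Gamma')\big]\ge0 .
\]

\emph{Step 4: the tail.} Let $\Sigma_n=x_1+\dots+x_n$ and $J_n(y)=E[\Sigma_nV(y+R_n);\zeta_y>n]$. Use $\Gamma_{n+1}$ in \eqref{eq:dj}, condition on $z_1$, and substitute $y=z_1-o$. This gives
\begin{equation}\label{eq:sumd}
(d_2+\dots+d_{n+1})E\Gamma_1=E\int_0^{z_1^+}J_n(y)\,dy,\qquad E\Gamma_1=E\int_0^{z_1^+}V(y)\,dy .
\end{equation}
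Write $\zeta=\zeta_y$ and $\bar\zeta_n=E[\zeta\wedge n]$. The process $(y+R_n)\Sigma_n-n\omega$ is a martingale, so
\[
E[(y+R_n)\Sigma_n;\zeta>n]=\omega\bar\zeta_n-E[(y+R_\zeta)\Sigma_\zeta;\zeta\le n].
\]
Also $E\Sigma_{\zeta\wedge n}^2=\Var_0(X)\,\bar\zeta_n$. By (F1) and the Cauchy--Schwarz inequality, the last term in the display is at most $C\bar\zeta_n^{1/2}$ in absolute value. So is the error from replacing $y+R_n$ by $V(y+R_n)$ on the left. Thus $|J_n(y)-\omega\bar\zeta_n|\le C\bar\zeta_n^{1/2}$.

By (F2), $\bar\zeta_n/\sqrt n\to\sqrt{8/\pi}\,V(y)$ and $\bar\zeta_n/\sqrt n\le C(1+y)$. Dominated convergence in \eqref{eq:sumd} yields
\begin{equation}\label{eq:cum}
d_1+\dots+d_n\sim\omega\sqrt{8n/\pi}.
\end{equation}
The sequence $d_j$ is nonincreasing and its partial sums tend to infinity, so it is positive. The monotone density theorem turns \eqref{eq:cum} into $d_j\sim\omega\sqrt{2/(\pi j)}$. This proves (b).

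\emph{Step 5: the normal case.} Here $\chi(z)=\omega z$, so $d_j=\omega E[z_j\Gamma_j]/E\Gamma_1$. Write $\underline R_n^+=\int_0^\infty\1\{\underline R_n>o\}\,do$ and condition on $z_1,\dots,z_j$. By (F2),
\begin{equation}\label{eq:n1}
\sqrt n\,E[z_j\underline R_n^+]\to\sqrt{2/\pi}\,E[z_j\Gamma_j].
\end{equation}
By Gaussian integration by parts, $E[z_j\underline R_n^+]$ is the probability that $\underline R_n>0$ and the minimum is attained at an index $i\ge j$. The probability that $\underline R_n>0$ with the minimum at $i$ is
\[
P(R_i>0,\ R_i<R_l\text{ for }1\le l<i)\,u_{n-i}=(u_{i-1}-u_i)\,u_{n-i}.
\]
The equality follows from (F4): after the first $i$ steps are reversed, the event says that the walk is first positive at step $i$. Hence
\begin{equation}\label{eq:n2}
E[z_j\underline R_n^+]=u_n-\sum_{i=1}^{j-1}(u_{i-1}-u_i)u_{n-i}\sim\frac{u_{j-1}}{\sqrt{\pi n}} .
\end{equation}
By \eqref{eq:n1} and \eqref{eq:n2}, $d_j/u_{j-1}$ does not depend on $j$. By (b) and (F4), this ratio is $\sqrt2\,\omega$.
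\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Let $\bar\varepsilon$ be the average of $\varepsilon_{g-L},\dots,\varepsilon_{g-1}$. The events $G=g$ and $G>t$ belong to $\mathcal I_t$, so the bias equals $-E[\bar\varepsilon\mid G=g]+E[\bar\varepsilon\mid G>t]$. For $s<g$ we have $E[\varepsilon_s;G>s]=0$, and therefore
\[
|E[\varepsilon_s;G>t]|\le C\,P(s<G<\infty)^{1/2}.
\]
Since $P(G>t)\ge P(G=\infty)>0$, the second term of the bias vanishes uniformly in $t$ when $L$ is fixed. Theorem~\ref{thm:dip} and \eqref{eq:cum} give the claims for fixed $L$.

For $L=g$, the second term vanishes because $E\bar\varepsilon^2=O(1/g)$. For the first, $E[\bar\varepsilon^6;|\theta|\le\eta]=O(g^{-3})$, while $P(G=g)$ has order $g^{-2}$. Together with \eqref{eq:chernoff}, this gives $E[\,|\bar\varepsilon|\mid G=g]\to0$.
\end{proof}

\subsection{Permanent Shocks and Identification}

\begin{proof}[Proof of Proposition~\ref{prop:perm}]
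Given $U_0$, $m_t$ is again a Gaussian martingale with nondegenerate increments, so the proof of Observation~\ref{obs:cutoff} gives cutoffs. Let $D=X_r-X_{r-1}=\xi_r+\Delta\varepsilon_r$, so that $e_{g,r}=E[D;G=g]$.

For $j<r$, $\Cov(D,m_j)=0$. Next, $\Cov(D,m_r)=-\Cov(\varepsilon_{r-1},m_r)\le0$, since the filter puts positive weight on the latest outcome. For $t<j$, $\Cov(X_t,m_j)=\Cov(X_t,\alpha_j)=\Var(\alpha_t)$. So $\Cov(D,m_j)=\Var(\xi_r)\ge0$ for $j>r$.

By \eqref{eq:tallis}, given $U_0$, we have $E[D;G>s]=0$ for $s<r$, and $E[D;G>r]=-a$ for some $a\ge0$. For $r<T$ we also have $E[D;G>r+1]\ge-a\rho_{r,r+1}\ge-a/2$. Taking differences and averaging over $U_0$ proves the claims; for $r=T$ use $e_{T+1,T}=-e_{T,T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
For $g>r$, $e_{g,r}=p_g(E[\Delta Y_r\mid G=g]-\tau_r)$. So the inequalities in \eqref{eq:signs} are equivalent to $\tau_r\ge\underline\tau_r$. Given the equalities in \eqref{eq:signs} and the zero column sums, for $r<T$,
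\[
-e_{r,r}-2e_{r+1,r}=\sum_{g>r+1}e_{g,r}-e_{r+1,r}=E[w_r(\Delta Y_r-\tau_r)].
\]
We have $E[w_r]>0$ because $h_{r+1}<1/2$. So \eqref{eq:two} is equivalent to $\tau_r\le\overline\tau_r$. For $r=T$, \eqref{eq:two} follows from \eqref{eq:signs}. These statements also hold with strict inequalities throughout. Next,
\[
y_{g,t}=y_{g,g-1}+\sum_{r=g}^t\tau_r+\frac{e_{g,g}}{p_g},\qquad e_{g,g}=P(G>g)\big(\tau_g-E[\Delta Y_g\mid G>g]\big),
\]
which gives \eqref{eq:att}.

For sharpness, take $\tau$ in the open box and fill in the counterfactual cells by the last display. The completed table has population trends $\tau$ and satisfies \eqref{eq:signs} and \eqref{eq:two} with strict inequalities. Theorem~\ref{thm:char}(b) supplies a population that generates it. Setting each post-adoption outcome equal to its observed cohort mean reproduces the remaining data.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
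Let $\bar\rho=E[a_g\rho_{g,g+1}]/E[a_g]\in[0,1/2]$, with $\bar\rho=1/2$ if $E[a_g]=0$. Write $h=h_{g+1}$. By Lemma~\ref{lem:marginal},
\[
(1-h)\big(\tau_g-E[\Delta Y_g\mid G>g+1]\big)=\bar\rho\,\big(\tau_g-E[\Delta Y_g\mid G>g]\big).
\]
By \eqref{eq:att}, $h_g\Bias_g=\tau_g-E[\Delta Y_g\mid G>g]\ge0$. By definition, $h_g\Dip_g=E[\Delta Y_g\mid G>g+1]-E[\Delta Y_g\mid G>g]$. Substituting,
\[
\Bias_g=\frac{1-h}{1-h-\bar\rho}\,\Dip_g,\qquad \overline{\Bias}_g-\Bias_g=\frac{1-2\bar\rho}{1-2h}\,\Bias_g .
\]
This proves (a). With constant cutoffs $\bar\rho=1/2$, so \eqref{eq:two} is an equality for $r<T$. This proves (b).

For (c), consider a type with $v_0>0$ and $\beta>0$; the other types have $a_g=0$ or $\rho_{g,g+1}=1/2$. Write $b_t=k-\Omega(s_t,s_{t+1},\dots)$. The option value $\Omega$ is homogeneous of degree one and, by the comparison property, nondecreasing in each argument. Let $n=1/(\iota v_g)\ge g$. Then $s_{g+i}^{-2}=\iota(n+i)(n+i+1)$, so $n/(n+1)\le s_{g+i+1}/s_{g+i}\le1$ for all $i\ge0$. Therefore
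\[
b_{g+1}-b_g\le\frac{\Omega(s_g,s_{g+1},\dots)}{n+1}\le\frac{s_g\,\Omega(1,1,\dots)}{g+1}.
\]
Let $\vartheta=\sqrt{2\log(1/\beta)}$, and let $W$ be a standard normal random walk. Then $\beta^ie^{-\vartheta W_i}$ is a positive martingale. For any stopping time $\nu$, the inequality $x\le e^x-1$ and optional stopping give
\[
E\sum_{i<\nu}\beta^iW_i=\frac{E[-\beta^\nu W_\nu]}{1-\beta}\le\frac{1-E\beta^\nu}{\vartheta(1-\beta)}=\frac1\vartheta\,E\sum_{i<\nu}\beta^i .
\]
So continuing has no positive value at $m=k-1/\vartheta$, which means that $\Omega(1,1,\dots)\le1/\vartheta$. By Lemma~\ref{lem:marginal} and $1-2\Phi(-x)\le x\sqrt{2/\pi}$,
\[
1-2\rho_{g,g+1}\le\frac{\sqrt{2/\pi}}{(g+1)\vartheta}\le\frac1{(g+1)\sqrt{\pi\log(1/\bar\beta)}} .
\]
The same bound holds for $1-2\bar\rho$, which proves (c).
\end{proof}

\end{document}
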